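# The saturation exponent of inexact Newton regularization by iterated Tikhonov steps with a Hilbert space penalty and Banach space data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inexact Newton method REGINN-IT of Margotti and Rieder for a single equation posed between a Hilbert space $X$ and an arbitrary Banach space $Y$. An extremal problem for positive definite functions defines a constant $\gamma_*\in(0.4,0.415)$. Under the tangential cone condition and a continuity condition on the derivative, the method attains every rate $O(\delta^\gamma)$, $\gamma<\gamma_*$, predicted by a variational source condition. For $\gamma>\gamma_*$ this fails, even for linear problems with $Y=c_0$, $C[0,1]$ or $L^\infty$, and for any stopping rule. The classical rate $O(\sqrt\delta)$ can fail in every $L^q(0,1)$ with $q\ne2$. The same extremal problem gives the limit of the worst-case exponent of matching pursuit as the shrinkage factor tends to zero.

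**Keywords:** Inexact Newton regularization, iterated Tikhonov method, convergence rates, saturation, positive definite functions, matching pursuit

**MSC 2020:** 65J20, 65J15, 41A25, 42A82

## 1 Introduction

Let $X$ be a real Hilbert space and $Y$ a real Banach space. We want to recover a solution $x^+$ of the ill-posed equation

$$F(x)=y,\qquad F\colon D(F)\subset X\to Y,$$

from data with $\|y^\delta-y\|\le\delta$. This combination of spaces is used when the noise dictates the data norm, for instance $L^1$ for impulsive noise [2] and $L^\infty$ for uniform noise [1].

Margotti and Rieder [17] combined the inexact Newton scheme REGINN [18] with the iterated Tikhonov method of Jin and Stals [13]. Put $A_n:=F'(x_n)$ and $b_n:=y^\delta-F(x_n)$. In our setting their inner iteration starts from $z_{n,0}:=x_n$ and reads

$$z_{n,k+1}:=\operatorname*{arg\,min}_{z\in X}\Big(\frac1r\|b_n-A_n(z-x_n)\|^r+\frac{\alpha_n}2\|z-z_{n,k}\|^2\Big).\tag{1.1}$$

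They proved the regularization property, also for Kaczmarz sweeps and more general $X$, with no hypothesis on $Y$. They gave no rates. Our question is which rates hold with no hypothesis on $Y$.

There is a natural candidate. Let $F=A$ be linear and $x^+-x_0=A^*w$. Every $x$ with $\|x-x_0\|\le\|x^+-x_0\|$ and $\|Ax-y^\delta\|\le\delta$ satisfies

$$\|x-x^+\|^2\le2\langle x^+-x_0,x^+-x\rangle\le4\|w\|\delta .$$

So the rate $\sqrt\delta$ can be achieved in every data space. Rates of this kind are known for Tikhonov regularization [9] and for the iteratively regularized Gauss–Newton method [10, 14], whose penalties stay centered at $x_0$. For methods whose center moves, as in (1.1), the order optimal results known to us assume a Hilbert data space. See [6, 7] for Hilbert spaces $X$, and Frick and Grasmair [5] and Jin [12] for Banach spaces $X$. Ishida and Nagayasu [11] work with a Hölder stability estimate instead of a source condition.

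We show that the method saturates at a universal exponent $\gamma_*<1/2$. It is defined by an extremal problem in one real variable, and $0.4<\gamma_*<0.415$.

- For every $Y$ and every $F$ satisfying Assumption 3.1, the rate predicted by a variational source condition is attained if its exponent is below $\gamma_*$ (Theorem 4.2).
- For each $\gamma>\gamma_*$ there is a linear problem with $Y=c_0$ and $x^+-x_0\in\mathcal R(A^*)$ in which, for suitable noise, all iterates have error at least $c\delta^\gamma$ (Theorem 5.1).
- For each $Y=L^q(0,1)$, $q\neq2$, the same happens with some $\gamma<1/2$ (Theorem 5.2).

The work closest to ours comes from greedy approximation. For $Y=\ell^\infty$, iteration (1.1) is an implicit relative of matching pursuit with shrinkage $s$. Building on [3], Sil'nichenko [19] obtained a rate for matching pursuit that Klusowski and Siegel [15] proved to be sharp for $s=1$. As $s\to0$ his method gives the exponent $0.305\ldots$, and the true rate in this limit is posed as an open problem in [15]. We express it by our extremal problem and show that it exceeds $1/3$ (Theorem A.1).

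We have no closed formula for $\gamma_*$, and we do not decide the endpoint $\gamma=\gamma_*$. Nor do we treat Kaczmarz sweeps, or find the exact exponent for an individual $L^q$ with $q<\infty$.

Section 2 is devoted to the extremal problem. Section 3 fixes the method and the assumptions. The rates are proved in Section 4 and the saturation results in Section 5. The appendix deals with matching pursuit.

## 2 An extremal problem for positive definite functions

We write $C,c$ for positive constants that may change from line to line, and $u\lesssim v$ for $u\le Cv$.

Let $\mathcal P$ be the set of continuous, even, positive definite functions $P\colon\mathbb R\to\mathbb R$ with $P(0)=1$. By Bochner's theorem these are the functions $\int\cos(\xi x)\,d\nu(\xi)$, where the *spectral measure* $\nu$ is a symmetric probability measure.

**Definition 2.1.** A number $a>0$ is *admissible* if, for some $P\in\mathcal P$, the function

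$$G(t):=t^{-a}P(\log t)\quad(t>0),\qquad G(0):=0,$$

satisfies $|G(t)-G(t')|\le a|t-t'|$ on $[0,\infty)$. We set

$$a_*:=\inf\{a: a\text{ is admissible}\},\qquad\gamma_*:=\frac{a_*}{2a_*+1}.$$

Let $a$ and $P$ be as in the definition. For $x>0$,

$$P(x)\ge \mathrm e^{ax}\big(1-a(\mathrm e^x-1)\big)=1-O(x^2).$$

Hence $\nu$ has a finite second moment and $P\in C^2$. The function

$$f(x):=-\frac1aG'(\mathrm e^{-x})=\mathrm e^{(a+1)x}\Big(P(x)+\frac1aP'(x)\Big)$$

satisfies $|f|\le1=f(0)$. Thus $f'(0)=0$, which means $P''(0)=-a(a+1)$. Conversely, any $P\in\mathcal P\cap C^1$ with $|f|\le1$ and $\mathrm e^{ax}P(x)\to0$ as $x\to\infty$ makes $a$ admissible.

The definition has a geometric meaning. Choose a $C^1$ curve $U\colon\mathbb R\to\ell^2$ with $\langle U(x),U(x')\rangle=P(x-x')$. Put $E(t):=t^{-a}U(\log t)$ and $\rho(t):=at^{-2a-1}$. As $\langle E(s),E(t)\rangle=t^{-2a}G(s/t)$, we have

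$$\begin{gathered}\|E(t)\|=t^{-a},\qquad\|E'(t)\|\lesssim t^{-a-1},\\ \langle-E'(s),E(t)\rangle=\rho(t)f(\log(t/s)),\qquad|\langle E(s),E(t)\rangle|\le s\rho(t).\end{gathered}\tag{2.1}$$

So at each time $E$ moves along the one of its own velocities that is best correlated with $-E(t)$.

It is often convenient to rescale. Let

$$Q(x):=P\big(x/\sqrt{a(a+1)}\big),\qquad B:=\sqrt{1+1/a}.$$

Then $Q''(0)=-1$, and $f$ becomes $f_B[Q](x):=\mathrm e^{Bx}(Q(x)+BQ'(x))$. Moreover,

$$Q(x)=z^aG(z)\quad\text{for }z=\mathrm e^{-Bx/(a+1)}.\tag{2.2}$$

**Proposition 2.2.** *We have $2<a_*<2.44$. Consequently, $0.4<\gamma_*<0.415$.*

*Proof.* For the lower bound we use

$$\xi^2\ge c_0-\pi\cos\xi+c_2\cos2\xi,\qquad c_0:=\frac\pi2+\frac{\pi^2}8,\quad c_2:=\frac\pi2-\frac{\pi^2}8.\tag{2.3}$$

It suffices to check this for $|\xi|\le\pi$. With $u=1-\cos\xi$, the function $\xi^2/u=4\arcsin^2(\sqrt{u/2})/u$ is a power series in $u$ with nonnegative coefficients. It therefore lies above its tangent at $u=1$, and this is (2.3).

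Let $a$ be admissible, $z:=\mathrm e^{-B/(a+1)}$ and $\Delta:=az-G(z)\ge0$. Then $G(z^2)\ge az^2-\Delta$, and (2.2) gives

$$Q(1)=a\mathrm e^{-B}-z^a\Delta,\qquad Q(2)\ge a\mathrm e^{-2B}-z^{2a}\Delta .$$

Integrate (2.3) against the spectral measure of $Q$. Since $\pi z^a\ge c_2z^{2a}$, we obtain

$$a\mathrm e^{-B}(\pi-c_2\mathrm e^{-B})\ge c_0-1>1.80.$$

The left-hand side is continuous and increasing in $a$, and it is less than $1.79$ at $a=2$. Hence $a_*>2$.

For the upper bound let $\Phi$ be the standard normal distribution function, $b:=4/5$ and $p:=\Phi(-b)=0.21185\ldots$. Define $a$ by

$$\frac{2a+1}{a+1}=\frac{\Phi'(b)}{bp}=1.70925\ldots,$$

so that $2.43<a<2.44$ and $2ap>1$. With $v:=(a+1)x/b$ put

$$P(x):=\frac1{2p}\big(\mathrm e^{-bv}\Phi(v-b)+\mathrm e^{bv}\Phi(-v-b)\big).$$

This is a multiple of the convolution of $\mathrm e^{-b|v|}$ with a Gaussian. So $P\in\mathcal P$, and $P(x)=O(\mathrm e^{-(a+1)|x|})$. We compute

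$$f(x)=\frac1{2ap}\big((2a+1)\mathrm e^{2bv}\Phi(-v-b)-\Phi(v-b)\big).$$

The derivative $f'$ has the sign of

$$(2a+1)b\,\frac{\Phi(-v-b)}{\Phi'(v+b)}-(a+1).$$

This expression vanishes at $v=0$ and decreases, because Mills' ratio does. Thus $f$ increases from $0$ to $1$ on the negative axis and then decreases to $-1/(2ap)>-1$. So $a$ is admissible. □

**Remark 2.3.** Evenness of $P$ alone gives $t^{2a}(1-a(t-1))\le G(1/t)\le a/t$ for $t\ge1$. At $t=1+1/(2a)$ this yields $a>1.57$, that is, $a/(2a+2)>0.305$. This is the value obtained by Sil'nichenko's method. The improvement in Proposition 2.2 comes from positive definiteness.

To discretize the curve $E$ we need smoothness and strict inequalities.

**Lemma 2.4.** *There are admissible numbers $a$ arbitrarily close to $a_*$ for which $P$ can be chosen in $C^\infty$ with*

$$f''(0)<0\qquad\text{and}\qquad\sup_{|x|\ge\bar x}|f(x)|<1\quad\text{for every }\bar x>0 .$$

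*Proof.* Take any admissible $a\in(2,5/2)$ with its $Q$ and $B$, so that $1.4<B^2<1.5$. We replace $B$ by $B':=(1-\varepsilon)B$, with $\varepsilon>0$ small, and modify $Q$ in two steps. Negative $x$ need no attention, since $|Q+B'Q'|\le1+B'|x|$ for every $Q\in\mathcal P$ with $Q''(0)=-1$. So let $x\ge0$.

(1) *Strict inequalities.* Put $t:=Bx$, $m(t):=\min\{t^2/2,1\}$ and $q:=\mathrm e^{Bx}Q(x)=G(z)/z$, with $z$ from (2.2). We claim that

$$-t\le q\le1+t+\tfrac25m(t).\tag{2.4}$$

We know that $|q|\le a$. This gives the upper bound for $t\ge\min\{a-1,\sqrt2\}$. For smaller $t$ we have $u:=t/(a+1)<3/7$, and $G(z)\le1+a(1-z)$ gives

$$q-1-t\le(a+1)(\mathrm e^u-1-u)\le0.6(a+1)u^2\le t^2/5 .$$

The lower bound is clear for $t\ge a$. It is also clear for $t\le t_1:=\sqrt2B$, where $Q(x)\ge1-x^2/2\ge0$. For $t_1<t<a$ the Lipschitz bound and $t_1>1.67$ give

$$q\ge-a\big(\mathrm e^{(t-t_1)/(a+1)}-1\big)>-1.$$

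This proves (2.4).

Since $f_{B'}[Q]=\mathrm e^{-\varepsilon t}((1-\varepsilon)f_B[Q]+\varepsilon q)$, it follows from (2.4) that

$$-\mathrm e^{-\varepsilon}\le f_{B'}[Q]\le1+\tfrac25\varepsilon m(t).$$

For $Q_0(x):=\mathrm e^{-x^2/2}$ and $t':=B'x$ we have $f_{B'}[Q_0]=(1-t')\mathrm e^{t'-x^2/2}$. Hence

$$-\mathrm e\le-\mathrm e^{2t'-2-t'^2/3}\le f_{B'}[Q_0]\le1-m(t').$$

Let $Q_1:=(1-\varepsilon/2)Q+(\varepsilon/2)Q_0$. As $2/5<1/2$ and $\mathrm e<3$, we get for small $\varepsilon$

$$|f_{B'}[Q_1]|\le1-c\varepsilon m(t).\tag{2.5}$$

Also $Q_1''(0)=-1$ and $|Q_1|+|Q_1'|\lesssim\mathrm e^{-B|x|}$.

(2) *Smoothing.* Let $g_h$ be the centered Gaussian density of variance $h^2$. Put

$$\widetilde Q_h(x):=m_h^{-1}(Q_1*g_h)(c_hx),$$

with $m_h,c_h$ chosen so that $\widetilde Q_h(0)=-\widetilde Q_h''(0)=1$. Then $\widetilde Q_h\in\mathcal P\cap C^\infty$, and $m_h,c_h\to1$ as $h\to0$. Since $B'<B$, we have $f_{B'}[\widetilde Q_h]\to f_{B'}[Q_1]$ uniformly on $[0,\infty)$. It remains to control a neighborhood of $0$ that does not depend on $h$.

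For any $Q\in\mathcal P$ with $Q''(0)=-1$ and spectral measure $\nu$, let

$$R[Q](x):=x+Q'(x)=\int\xi(\xi x-\sin\xi x)\,d\nu(\xi).$$

The integrand is nonnegative. With a remainder independent of $Q$,

$$\mathrm e^{-B'x}\big(f_{B'}[Q](x)-1\big)=B'R[Q](x)+\int_0^xR[Q]-\frac{1+B'^2}2x^2+O(x^3).\tag{2.6}$$

By (2.5), $B'R[Q_1](x)\le\lambda x^2$ near $0$ for some $\lambda<(1+B'^2)/2$. Convolution with $g_h$ multiplies the spectral measure by a factor in $(0,1]$. Therefore

$$R[\widetilde Q_h](x)\le(c_h/m_h)R[Q_1](c_hx).$$

Now (2.6) shows that $f_{B'}[\widetilde Q_h]<1$ on a fixed interval $(0,x_1]$ for all small $h$. Finally, $R[\widetilde Q_h](x)=O(x^3)$ by smoothness, so the second derivative of $f_{B'}[\widetilde Q_h]$ at $0$ is $-(1+B'^2)$.

The pair $(\widetilde Q_h,B')$ belongs to the number $1/(B'^2-1)$, which tends to $a$ as $\varepsilon\to0$. □

## 3 The REGINN-IT method

**Assumption 3.1.** Let $F(x^+)=y$, let $\mathcal B\subset D(F)$ be the open ball of radius $R$ about $x^+$, and let $x_0\in\mathcal B$.

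(a) $F$ is continuously Fréchet differentiable in $\mathcal B$, with $\|F'(x)\|\le M$. We write $A:=F'(x^+)$.

(b) There is an $\eta<1$ such that, for $v,w\in\mathcal B$,
$$\|F(v)-F(w)-F'(w)(v-w)\|\le\eta\|F(v)-F(w)\|.$$

(c) There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x\in\mathcal B$ and $h\in X$,
$$\|(F'(x)-A)h\|\le\omega(\|x-x^+\|)\,\|Ah\|.$$

Parts (a) and (b) are the assumptions of [17]. Part (c) follows from the condition $F'(x)=R_xA$, $\|R_x-I\|\lesssim\|x-x^+\|$, under which rates were proved in [8]. Bounded linear operators satisfy all three.

Fix $r\ge2$, $\tau>1$, $\mu\in(0,1)$, $k_{\max}\in\mathbb N\cup\{\infty\}$ and $\alpha_n\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$. The inner iteration (1.1) ends at the first $k\ge1$ with

$$\|b_n-A_n(z_{n,k}-x_n)\|<\mu\|b_n\|\qquad\text{or}\qquad k=k_{\max},$$

and then $x_{n+1}:=z_{n,k}$. The outer iteration ends at the first index $N=N(\delta)$ with $\|b_N\|\le\tau\delta$. For $k_{\max}=1$ this is the Levenberg–Marquardt method. We require

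$$\theta:=\eta+\frac{1+\eta}\tau<1\quad\text{and}\quad\theta<\mu':=\frac\mu{1+M^2C_0^{r-2}/\alpha_{\min}},\qquad C_0:=\frac{MR}{1-\theta}.\tag{3.1}$$

If $\eta<\mu$, this holds for all sufficiently large $\tau$ and $\alpha_{\min}$.

We number the inner iterates consecutively as $z_0=x_0,z_1,z_2,\dots$, and we denote by $n$ the outer index to which step $i$ belongs. Put

$$e_i:=x^+-z_i,\qquad\rho_i:=\|b_n-A_n(z_i-x_n)\|,\qquad\ell_i:=\rho_i^{r-1}/\alpha_n .$$

The optimality condition for (1.1), which is necessary and sufficient, reads

$$e_{i-1}-e_i=\ell_iA_n^*v_i,\tag{3.2}$$

where $v_i\in Y^*$ has norm one and $\langle v_i,b_n-A_n(z_i-x_n)\rangle=\rho_i$.

The next lemma is a Hilbert space version of [17, Theorem 3.4]. We include the short proof because our constants differ.

**Lemma 3.2.** *Under Assumption 3.1 and (3.1), all iterates stay in $\mathcal B$ and the method terminates for $\delta>0$. With $q_n:=b_n-A_n(x^+-x_n)$, every step satisfies $\mu'\|b_n\|\le\rho_i\le\|b_n\|\le C_0$ and*

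$$\|e_{i-1}\|^2-\|e_i\|^2\ge2\ell_i(\rho_i-\|q_n\|)\ge2(\mu'-\theta)\ell_i\|b_n\|.\tag{3.3}$$

*Proof.* Let $x_n\in\mathcal B$ and $\|b_n\|>\tau\delta$. By (b), $\|q_n\|\le\delta+\eta(\|b_n\|+\delta)\le\theta\|b_n\|$. Hence $\|b_n\|\le C_0$. The linear residuals do not increase during the inner iteration, so $\rho_i\le\|b_n\|$.

Before step $i$ the linear residual is at least $\mu\|b_n\|$. By (3.2), $\mu\|b_n\|\le\rho_i+M^2\ell_i$, and so $\rho_i\ge\mu'\|b_n\|$. As $b_n-A_n(z_i-x_n)=q_n+A_ne_i$,

$$\|e_{i-1}\|^2-\|e_i\|^2\ge2\langle e_{i-1}-e_i,e_i\rangle=2\ell_i\langle v_i,A_ne_i\rangle\ge2\ell_i(\rho_i-\|q_n\|).$$

Thus each step lowers $\|e_i\|^2$ by at least $c\delta^r$, and all assertions follow by induction. □

## 4 Convergence rates

The following lemma links the iteration to the extremal problem. Its proof selects a Pólya peak, a classical device (see [4]), and then averages over dilations.

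**Lemma 4.1.** *For $0<a<a_*$ there are $\zeta\in(0,1/2)$ and $C\ge1$ with the following property. Let $e_0,\dots,e_I$ be vectors in a real Hilbert space, $0<\sigma_0<\dots<\sigma_I$, $\ell_i:=\sigma_i-\sigma_{i-1}$ and $\rho_i\ge0$. Suppose that, for $1\le i,j\le I$,*

(a) $\ell_i\le\zeta\sigma_{i-1}$,

(b) $\|e_{i-1}\|^2-\|e_i\|^2\ge2(1-\zeta)\ell_i\rho_i$,

(c) $|\langle e_{j-1}-e_j,e_i\rangle|\le\ell_j\rho_i$,

(d) $|\langle e_0,e_i\rangle|\le\zeta\|e_i\|^2+(2\sigma_0+\zeta\sigma_i)\rho_i$.

*Then $\sigma_I^a\|e_I\|\le C\sigma_0^a\|e_0\|$.*

*Proof.* Otherwise there is a sequence of such families with $\zeta\to0$ and $\sigma_I^a\|e_I\|/(\sigma_0^a\|e_0\|)\to\infty$. All limits below refer to this sequence. Put $y_i:=\log\sigma_i$. Since $\|e_i\|$ does not increase, $T:=y_I-y_0\to\infty$.

(1) *Choice of a scale.* Fix $a'\in(a,a_*)$ and let

$$h(y):=a'y-a'T^{-1/2}\big(y-y_I+\sqrt T\big)_+^2 .$$

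Let $p$ be the smallest index maximizing $\log\|e_i\|+h(y_i)$. Comparison with $i=I$ gives

$$a'(y_p-y_0)\ge(a'-a)T-a'\sqrt T\to\infty .$$

Beyond $y_I-\sqrt T/2$ the function $h$ decreases, so $y_p\le y_I-\sqrt T/2+\zeta$. After passing to a subsequence, $h'(y_p)\to b\in[0,a']$.

The hypotheses are invariant under scaling the $e_i$ and the $\sigma_i$, if the $\rho_i$ are adjusted. So we may assume $y_p=0$ and $\|e_p\|=1$. Then $y_0\to-\infty$ and $y_I\to\infty$. By maximality,

$$\|e_i\|\le\exp\big(-(b+o(1))y_i+a'T^{-1/2}y_i^2\big).$$

For $y\in(y_{i-1},y_i]$ define

$$U(y):=\mathrm e^{by}e_i,\qquad S(y):=\mathrm e^{(2b+1)y}\rho_i .$$

Let $L\to\infty$ so slowly that $\sigma_0\mathrm e^{2L^2}\to0$ and that $U$ is defined, with $\|U\|\le2$, on $[-2L^2,2L^2]$. Note that $\|U\|\ge\mathrm e^{-b}$ on $[-1,0]$. By (a) and (b),

$$\|U(y)\|^2-\mathrm e^{-2b}\|U(y+1)\|^2\ge2(1-\zeta)\int_\zeta^1\mathrm e^{-2bx}S(y+x)\,dx.\tag{4.1}$$

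In particular, the integrals of $S$ over unit intervals in $[-\frac32L^2,\frac32L^2]$ stay bounded.

(2) *Averaging.* Let

$$\mathfrak Mg:=\frac1Z\int_{-L^2}^{L^2}g(y)\mathrm e^{-|y|/L}\,dy,$$

where $Z$ is chosen so that $\mathfrak M\|U\|^2=1$. Then $Z$ is bounded away from $0$. If the integrals of $|g|$ over the unit intervals above stay bounded, then, locally uniformly in $x$,

$$\mathfrak Mg(\cdot+x)=\mathfrak Mg+o(1)(1+\mathfrak M|g|).\tag{4.2}$$

Indeed, a shift changes the weight by a factor $1+O(1/L)$ and creates boundary terms of order $\mathrm e^{-L}$. Applying $\mathfrak M$ to (4.1) now yields

$$\limsup\mathfrak MS\le\frac{1-\mathrm e^{-2b}}{2\int_0^1\mathrm e^{-2bx}dx}=b.\tag{4.3}$$

The kernels $\mathfrak M\langle U(\cdot+x),U(\cdot+x')\rangle$ are symmetric and positive semidefinite. For fixed $x,x'$ they are bounded by $1+o(1)$. Take their pointwise limit along a free ultrafilter. By (4.2) it has the form $P(x-x')$, where $P$ is even and positive definite and $P(0)=1$.

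For fixed $x,x'$ and uniformly in $|y|\le L^2$, hypotheses (a), (c) and (d) give

$$\begin{aligned}|\langle\mathrm e^{-bx}U(y+x)-\mathrm e^{-bx'}U(y+x'),U(y)\rangle|&\le(|\mathrm e^x-\mathrm e^{x'}|+o(1))S(y),\\|\langle\mathrm e^{-bx}U(y+x),U(y)\rangle|&\le(\mathrm e^x+o(1))S(y)+\zeta\|U(y)\|^2.\end{aligned}$$

Apply $\mathfrak M$ and use (4.3). We find that $G(t):=t^{-b}P(\log t)$ has Lipschitz constant at most $b$ and that $|G(t)|\le bt$. In particular $P$ is continuous and $b\ge1$. So $b$ is admissible, which contradicts $b\le a'<a_*$. □

We measure smoothness by a variational source condition, see [5, 9]:

$$\langle x^+-x_0,x^+-x\rangle\le\tfrac12\|x-x^+\|^2+\varphi(\|F(x)-y\|)\quad\text{for all }x\in\mathcal B.\tag{4.4}$$

Here $\varphi$ is an increasing bijection of $[0,\infty)$.

**Theorem 4.2.** *Let $X$ be a Hilbert space and $Y$ any Banach space. Let Assumption 3.1, (3.1) and (4.4) hold, and let $\varphi(t)/t^{2\gamma}$ be nonincreasing for some $\gamma\in(0,\gamma_*)$. Then*

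$$\|x_{N(\delta)}-x^+\|^2\le C\varphi(\delta),$$

*with $C$ independent of $\delta$ and $y^\delta$. In particular, if $x^+-x_0\in\mathcal R(A^*)$, then $\|x_{N(\delta)}-x^+\|=O(\delta^\gamma)$ for every $\gamma<\gamma_*$, including $\gamma=2/5$.*

*Proof.* Let $a:=\gamma/(1-2\gamma)<a_*$ and take $\zeta$ from Lemma 4.1. Put

$$D_i:=\|e_i\|^2,\qquad\sigma_i:=\sum_{j\le i}\ell_j,\qquad\omega_n:=\omega(\|x_n-x^+\|).$$

We may assume that all $D_i$ are positive. By Lemma 3.2, $\ell_i\le H:=C_0^{r-1}/\alpha_{\min}$. Define

$$\psi(D):=\varphi^{-1}(\zeta^2D/2),\qquad\Psi(D):=D/\psi(D).$$

The hypothesis on $\varphi$ says that $D^{1/(2a)}\Psi(D)$ is nonincreasing. So is $\Psi$.

By Assumption 3.1 (b),

$$(1-\eta)\|F(x)-y\|\le\|A(x-x^+)\|\le2\|F(x)-y\|.$$

Insert $x=x^+\pm\zeta e_i$ into (4.4) and use $\varphi(t)\le\varphi(t_0)(1+t/t_0)$ with $t_0=\psi(D_i)$. This gives

$$|\langle e_0,e_i\rangle|\le\zeta D_i+C\Psi(D_i)\|Ae_i\|.\tag{4.5}$$

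If step $j$ belongs to the outer index $n$, then (3.2) and Assumption 3.1 (c) give

$$|\langle e_{j-1}-e_j,e_i\rangle|\le(1+\omega_n)\ell_j\|Ae_i\|.\tag{4.6}$$

Summing over $j\le i$ and using (4.5), we obtain

$$D_i\lesssim(\sigma_i+\Psi(D_i))\|Ae_i\|.\tag{4.7}$$

Our task is therefore to bound $\sigma_i$ by a multiple of $\Psi(D_i)$. Let $\varepsilon\in(0,1/\tau)$ be small. It will be fixed in step (2), independently of $\delta$.

(1) *The initial phase.* We claim that there is a $\bar\sigma$, independent of $\delta$, such that $\sigma_i\le\bar\sigma$ for all steps with $\omega_n>\varepsilon$.

If $\omega_n>\varepsilon$, the numbers $\|x^+-x_m\|$, $m\le n$, are bounded below in terms of $\varepsilon$. Let $s_m$ be the value of $\sigma_i$ at $z_i=x_m$. Since $\|A(x^+-x_m)\|\le4\|b_m\|$, estimate (4.7) gives $1\le C_\varepsilon(1+s_m)\|b_m\|$. By (3.3),

$$s_{m+1}-s_m\le C_\varepsilon(1+s_m)\big(\|x^+-x_m\|^2-\|x^+-x_{m+1}\|^2\big).$$

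Hence $1+s_{n+1}\le\exp(C_\varepsilon D_0)$, which proves the claim.

(2) *The main phase.* Let $z_I$ be the first outer iterate whose residual is at most $\delta/\varepsilon$. It occurs no later than $x_N$. We show that

$$\sigma_I\lesssim\Psi(D_I).\tag{4.8}$$

Let $K$ be large and let $J\le I$ be the last index with $\sigma_J\le K\Psi(D_J)$. We may assume $J<I$. For $J<i\le I$ we have $\sigma_i>K\Psi(D_i)\ge K\Psi(D_0)$. If $K\Psi(D_0)>\bar\sigma$, these steps have $\omega_n\le\varepsilon$. They also have $\delta<\varepsilon\|b_n\|$. By Assumption 3.1 (c) and Lemma 3.2,

$$\|q_n\|\le\delta+2\omega_n\|A(x^+-x_n)\|\le C\varepsilon\rho_i,\qquad(1-\varepsilon)\|Ae_i\|\le\|A_ne_i\|\le(1+C\varepsilon)\rho_i,$$

with $C$ independent of $\varepsilon$ and $K$.

We apply Lemma 4.1 to $e_{J+1},\dots,e_I$ and $\sigma_{J+1},\dots,\sigma_I$, with $(1+\varepsilon)\|Ae_i\|$ in place of $\rho_i$. Hypothesis (b) follows from (3.3) and the last display once $\varepsilon$ is small, and we now fix $\varepsilon\le1/2$ accordingly. Hypothesis (c) follows from (4.6), and (a) holds if $\zeta K\Psi(D_0)\ge H$. By (4.5) and (4.6),

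$$|\langle e_{J+1},e_i\rangle|\le\zeta D_i+\big(C\sigma_i/K+C\bar\sigma+(1+\varepsilon)\sigma_{J+1}\big)\|Ae_i\|,$$

which gives (d) for large $K$. The lemma yields

$$\sigma_I\lesssim\sigma_{J+1}\Big(\frac{D_{J+1}}{D_I}\Big)^{1/(2a)}\le\frac{K\Psi(D_J)+H}{\Psi(D_{J+1})}\,\Psi(D_I)\lesssim\Psi(D_I).$$

(3) *Conclusion.* We have $\|Ae_I\|\lesssim\delta$. So (4.7) and (4.8) give $D_I\lesssim\Psi(D_I)\delta$, that is, $\psi(D_I)\lesssim\delta$. By monotonicity of the error,

$$\|x_N-x^+\|^2\le D_I\lesssim\varphi(C\delta)\lesssim\varphi(\delta).$$

Finally, let $x^+-x_0=A^*w$. The left-hand side of (4.4) is then at most $2\|w\|\|F(x)-y\|$. As $F$ is bounded on $\mathcal B$, condition (4.4) holds with $\varphi(t)=Ct^{2\gamma}$ for every $\gamma\le1/2$. □

## 5 Saturation

In this section $F=A$ is linear and $x_0=0$. The inner iterates of REGINN-IT are then the first terms of the sequence

$$z_0=0,\qquad z_i=\operatorname*{arg\,min}_{z\in X}\Big(\frac1r\|y^\delta-Az\|^r+\frac{\alpha_i}2\|z-z_{i-1}\|^2\Big).\tag{5.1}$$

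We bound the error of all $z_i$ from below, so the results hold for any stopping rule.

In the first theorem we prescribe the errors and read off the operator from their differences. This is how worst-case dictionaries are built in [15, 16].

**Theorem 5.1.** *Let $\gamma>\gamma_*$, $r\ge2$ and $\alpha_i=\alpha>0$. There are a compact injective operator $A$ from a separable Hilbert space into $c_0$, an $x^+\in\mathcal R(A^*)$ and a $c>0$ with the following property. For every small $\delta>0$ there are data with $\|y^\delta-Ax^+\|\le\delta$ for which (5.1) satisfies*

$$\inf_i\|z_i-x^+\|\ge c\delta^\gamma .$$

*The norm of $A$ can be taken arbitrarily small.*

*Proof.* Take $a$ and $P$ from Lemma 2.4 with $a/(2a+1)<\gamma$, and let $E$ and $\rho$ be as in (2.1). Choose $\bar x>0$ such that $f$ is positive and log-concave on $[-\bar x,\bar x]$.

(1) *The operator.* Let $\sigma_0$ be large. Consider points $\sigma_0<\sigma_1<\dots$ with gaps at most $1$. Let $f_i(t)$ be the mean of $f(\log(t/s))$ over $s\in[\sigma_{i-1},\sigma_i]$. Starting from $d_0:=1$, define

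$$c_i:=d_{i-1}/f_i(\sigma_{i-1}),\qquad d_i:=c_if_i(\sigma_i).$$

We have $f(x)=1+O(x^2)$ and $\sum_i(\sigma_i-\sigma_{i-1})^2/\sigma_{i-1}^2\lesssim1/\sigma_0$. So $c_i,d_i=1+O(1/\sigma_0)$, however the points are chosen. By the intermediate value theorem we can therefore choose them successively such that

$$\alpha(\sigma_i-\sigma_{i-1})=c_i\rho_i^{r-1},\qquad\text{where }\rho_i:=d_i\rho(\sigma_i).\tag{5.2}$$

This equation forces $\sigma_i\to\infty$. Put $e_i:=E(\sigma_i)$ and

$$g_{-1}:=0,\qquad g_0:=\frac{e_0}{2\sigma_0},\qquad g_j:=c_j\frac{e_{j-1}-e_j}{\sigma_j-\sigma_{j-1}}\quad(j\ge1).$$

Let $X$ be the closed span of the $g_j$, and define $Ax:=(\langle g_j,x\rangle)_{j\ge-1}$. As $\|g_j\|\lesssim\sigma_j^{-a-1}$, the operator $A\colon X\to c_0$ is compact and injective, and $\|A\|\to0$ as $\sigma_0\to\infty$. The element $x^+:=e_0=2\sigma_0g_0$ lies in $\mathcal R(A^*)$.

(2) *The iterates for exact data.* We claim that, for $i\ge1$,

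$$|\langle g_j,e_i\rangle|\le\langle g_i,e_i\rangle=\rho_i\quad\text{for all }j.\tag{5.3}$$

By (2.1), $|\langle g_0,e_i\rangle|\le\rho(\sigma_i)/2$, and $\langle g_j,e_i\rangle=c_jf_j(\sigma_i)\rho(\sigma_i)$ for $j\ge1$. If $|\log(\sigma_j/\sigma_i)|>\bar x/2$, then (5.3) follows for large $\sigma_0$ from $\sup_{|x|\ge\bar x/4}|f(x)|<1$.

For the remaining $j$, all arguments of $f$ that occur lie in $[-\bar x,\bar x]$. There, log-concavity shows that $f(\log(t/s'))/f(\log(t/s))$ is nondecreasing in $t$ for $s\le s'$. After integration in $s$ and $s'$, the same holds for

$$\frac{c_{l+1}f_{l+1}(t)}{c_lf_l(t)}.$$

By construction this quotient equals $1$ at $t=\sigma_l$. So, within the range considered, the positive numbers $c_lf_l(\sigma_i)$ do not decrease up to $l=i$ and do not increase afterwards. This proves (5.3).

By (5.3), the $i$-th coordinate functional attains the norm $\rho_i$ of $Ae_i$. By (5.2), $e_{i-1}-e_i=\alpha^{-1}\rho_i^{r-1}g_i$. This is the optimality condition (3.2), so exact data produce the iterates $x^+-e_i$.

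(3) *Noise.* Let $y^\delta$ equal $Ax^+$, except for the value $\delta$ in coordinate $-1$. Then

$$\|y^\delta-Az\|=\max\{\delta,\|A(x^+-z)\|\}.$$

Let $m\ge1$ be the first index with $\rho_m\le\delta$. For $i<m$ the noisy functional dominates the exact one and agrees with it at $x^+-e_i$. Hence $z_i=x^+-e_i$ for $i<m$.

If we had $\|A(x^+-z_m)\|>\delta$, then $z_m$ would minimize the exact functional locally, and so globally. This contradicts $\rho_m\le\delta$. Thus $z_m$ minimizes the data term, and $z_i=z_m$ for all $i\ge m$. Comparing $z_m$ with $x^+-e_m$ in (5.1) gives

$$\|z_m-z_{m-1}\|\le\|e_{m-1}-e_m\|\lesssim\sigma_{m-1}^{-a-1}.$$

For small $\delta$ all errors are therefore at least $\sigma_{m-1}^{-a}/2$. Since $\delta<\rho_{m-1}\lesssim\sigma_{m-1}^{-2a-1}$, this is at least $c\delta^{a/(2a+1)}$. □

An isometric embedding of the data space changes neither (5.1) nor, by the Hahn–Banach theorem, the range of $A^*$. So Theorem 5.1 also holds for $Y=C[0,1]$ and $Y=L^\infty(0,1)$. The example satisfies (4.4) with $\varphi(t)=Ct^{2\gamma'}$ for every $\gamma'\le1/2$. For small $\|A\|$ it satisfies (3.1) whenever $\tau\mu>1$. Hence $\gamma_*$ cannot be replaced by a larger number in either assertion of Theorem 4.2.

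The loss of the rate $\sqrt\delta$ is not caused by the lack of smoothness of the maximum norm.

**Theorem 5.2.** *Let $1\le q\le\infty$, $q\ne2$, $r\ge2$ and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. There are $\gamma<1/2$, $c>0$, a compact injective $A\colon\ell^2\to L^q(0,1)$ and an $x^+\in\mathcal R(A^*)$ with the following property. For every small $\delta>0$ there are data with $\|y^\delta-Ax^+\|\le\delta$ for which (5.1), with any $\alpha_i\in[\alpha_{\min},\alpha_{\max}]$, satisfies $\inf_i\|z_i-x^+\|\ge c\delta^\gamma$.*

*Proof.* As $L^{3/2}$ embeds isometrically into $L^1$ and $L^\infty$, we may assume $1<q<\infty$. Let $p\neq2$ be the conjugate exponent and $j(v):=|v|^{p-1}\operatorname{sign}v$.

(1) *The operator.* Choose $t>0$ with $t>t^{p-1}$. Let the random variable $V$ take the values $t$ and $-1/t$ with probabilities proportional to $1$ and $t^p$. Then

$$\mathbb E|V|^p=1,\qquad\mathbb EV=-\mathbb Ej(V)=\kappa:=\frac{t-t^{p-1}}{1+t^p}\in(0,1).$$

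For $W:=1+\kappa V$ we get $\mathbb E[j(V)W]=0$ and $\lambda:=\|W\|_p\ge1+\kappa^2$. Take independent copies $(V_k,W_k)$ on $(0,1)$ and put

$$u_k:=W_0\cdots W_{k-1}\in L^p,\qquad g_k:=-j(V_ku_k/\lambda^k)\in L^q\qquad(k\ge0).$$

Then $\|u_k\|=\lambda^k$, $\|g_k\|=1$ and

$$\langle u_k-u_{k+1},g_k\rangle=\|u_k-u_{k+1}\|=\kappa\lambda^k.$$

With $\chi:=\mathbb Ej(W/\lambda)\in[-1,1]$, the pairing $\langle u_l,g_k\rangle$ equals $\kappa\lambda^l\chi^{k-l}$ for $l\le k$ and vanishes for $l>k$. So the functions

$$h_k:=\frac{g_k-\chi g_{k-1}}{\kappa\lambda^k},\qquad g_{-1}:=0,$$

are biorthogonal to the $u_l$, and $\|h_k\|\lesssim\lambda^{-k}$.

For small $\varrho>0$ define the compact injective operator $Ax:=\sum_{l\ge0}\varrho^lx_lh_l$. Writing $w^l:=\langle w,h_l\rangle$, we have $A^*w=(\varrho^lw^l)_l$. Let $\mathbf 1_l$ be the unit vectors of $\ell^2$ and $x^+:=\mathbf 1_0=A^*u_0$. Put $\vartheta:=\lambda^{-1/2}$. For $K\ge1$ we use the data $y^\delta:=A\tilde x$, where

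$$\tilde x:=x^++d\,\mathbf 1_K,\qquad d:=\tfrac12(\varrho\vartheta)^{K+2}.$$

Until the last paragraph of the proof, all constants are independent of $\varrho$, $K$ and $k$.

By (3.2), $\tilde x-z_i=A^*w_i$, where $w_0=u_0+d\varrho^{-K}u_K$ and $w_i=w_{i-1}-\ell_iv_i$. The numbers $N_i:=\|A^*w_i\|$ and $\rho_i=\|AA^*w_i\|$ are positive and nonincreasing. They satisfy

$$N_{i-1}N_i\ge\langle A^*w_{i-1},A^*w_i\rangle=N_i^2+\ell_i\rho_i.\tag{5.4}$$

Multiplying $A$ and the data by a small constant has the same effect as multiplying all $\alpha_i$ by a large one. So we may assume $\ell_i\le\varrho$.

(2) *The $w_i$ follow the points $u_k$.* Fix $\varepsilon\in(0,1/2)$ with $1-\varepsilon>\vartheta$. For small $\varrho$ we construct indices $0=i_0<i_1<\dots$ such that $c_k:=w_{i_k}^k$ satisfies $c_0=1$, $c_k\ge(1-\varepsilon)c_{k-1}$ and

$$|w_{i_k}^l|\le\varepsilon c_k\vartheta^{l-k}\quad(l>k),\qquad\rho_{i_k}\le2\varrho^{2k-1/2}\lambda^{1-k}c_k.\tag{5.5}$$

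For $k=0$ this is clear. Given $i_k$, rescale by

$$N_i=\varrho^kc_k\hat N_i,\qquad\rho_i=\varrho^{2k}\lambda^{-k}c_k\hat\rho_i,\qquad\ell_i=\lambda^kc_k\hat\ell_i .$$

Then $\hat\ell_i\le\varrho$ and $\hat\rho_{i_k}\lesssim\varrho^{-1/2}$. By (5.4), $\hat\ell_i\le(\hat N_{i-1}-\hat N_i)\hat N_i/\hat\rho_i$. Testing $AA^*w_i$ with $u_l$ and with $u_k-u_{k+1}$ gives

$$|w_i^l|\le c_k(\varrho^2/\lambda)^{k-l}\hat\rho_i\quad(l\le k),\qquad|w_i^k|\le\kappa c_k\hat\rho_i+\varrho^2|w_i^{k+1}|.\tag{5.6}$$

As long as $\Lambda_i:=\hat\ell_{i_k+1}+\dots+\hat\ell_i\le2$, we have $|w_i^l|\lesssim c_k$ for $l>k$. Therefore

$$\hat N_i\le|w_i^k|/c_k+C\varrho(\hat\rho_i+1)\le(\kappa+C\varrho)\hat\rho_i+C\varrho .$$

In particular, $\hat N_{i_k}\le1+C\varrho^{1/2}$.

Let $i_{k+1}$ be the first $i>i_k$ with $\hat\rho_i\le\varrho^{3/2}$. We estimate $\Lambda_i$ for $i\le i_{k+1}$.

- Steps with $\hat\rho_i\ge\varrho^{3/4}$ have $\hat N_i/\hat\rho_i\le\kappa+C\varrho^{1/4}$. Together they contribute at most $\kappa+C\varrho^{1/4}$.
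- Steps with $\varrho^{3/2}<\hat\rho_i<\varrho^{3/4}$ are consecutive and have $\hat N_i\lesssim\varrho^{3/4}$ and $\hat N_i/\hat\rho_i\lesssim\varrho^{-1/2}$. Apart from the first, they contribute at most $C\varrho^{1/4}$.
- That first step and step $i_{k+1}$ contribute at most $\varrho$ each.

So $\Lambda_i\le2$ implies $\Lambda_i\le\kappa+C\varrho^{1/4}<1$. By induction on $i$, this bound holds up to $i_{k+1}$. The index $i_{k+1}$ is finite, since the steps before it have lengths bounded below.

Now $g_k=\sum_{l\le k}\langle u_l,g_k\rangle h_l$. By (5.6),

$$\langle w_i,g_k\rangle=\lambda^k\big(\kappa w_i^k+O(\varrho^2\hat\rho_ic_k)\big),\qquad|w_{i_{k+1}}^k|\le\varrho^{3/2}c_k .$$

Hence $\Delta:=(w_{i_k}-w_{i_{k+1}})/(\lambda^kc_k)$ satisfies

$$\|\Delta\|\le\kappa+C\varrho^{1/4},\qquad\langle\Delta,g_k\rangle\ge\kappa-C\varrho^{3/2}.$$

By uniform convexity of $L^p$, $\|\Delta-\lambda^{-k}(u_k-u_{k+1})\|=o(1)$ as $\varrho\to0$, uniformly in $k$ and $K$. For small $\varrho$ it follows that

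$$c_{k+1}\ge(1-\varepsilon\vartheta-o(1))c_k\ge(1-\varepsilon)c_k$$

and, for $l>k+1$,

$$|w_{i_{k+1}}^l|\le(\varepsilon+o(1))c_k\vartheta^{l-k}\le\varepsilon c_{k+1}\vartheta^{l-k-1}.$$

The bound on $\rho_{i_{k+1}}$ in (5.5) holds by the choice of $i_{k+1}$. The construction is complete.

(3) *The error.* We have $z_i-x^+=d\,\mathbf 1_K-A^*w_i$. If $N_i\ge2d$, the error is at least $d$. This covers $i\le i_{K+2}$, because $N_{i_k}\ge\varrho^kc_k\ge(\varrho\vartheta)^k$.

Otherwise $N_i<2d$ and $i_k\le i\le i_{k+1}$ for some $k\ge K+2$. By (5.6), the $K$-th coordinate of $A^*w_i$ then has modulus at most

$$C\varrho^{k+3/2}c_k\le C\varrho^{1/2}N_{i_{k+1}}\le N_i/4<d/2 .$$

So $\|z_i-x^+\|\ge d/2$ for all $i$.

Now fix $\varrho$. The noise level is at most $C(\varrho^2\vartheta/\lambda)^K$, and the error is at least $c(\varrho\vartheta)^K$. Given $\delta$, take the least $K$ for which the former bound is at most $\delta$. This proves the theorem with

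$$\gamma=\frac{\log(\varrho\vartheta)}{\log(\varrho^2\vartheta/\lambda)},$$

and $\gamma<1/2$ because $\lambda\vartheta>1$. □

## A Matching pursuit with small shrinkage

A *dictionary* $\mathcal D$ is a symmetric set of unit vectors in a real Hilbert space. Matching pursuit with shrinkage $s\in(0,1]$ produces the residuals

$$e_i=e_{i-1}-s\langle e_{i-1},g_i\rangle g_i,\qquad g_i\in\operatorname*{arg\,max}_{g\in\mathcal D}\langle e_{i-1},g\rangle,$$

provided the maxima are attained. Let $\beta(s)$ be the supremum of all $\beta$ such that $\|e_n\|=O(n^{-\beta})$ for every $\mathcal D$, every $e_0$ in the closed convex hull of $\mathcal D$, and every run of the algorithm.

**Theorem A.1.** *We have*

$$\lim_{s\to0}\beta(s)=\frac{a_*}{2a_*+2}\in\Big(\frac13,\,0.355\Big).$$

*Proof.* (1) *Lower bound on $\beta(s)$.* Let $0<a<a_*$, take $\zeta$ from Lemma 4.1, and let $s\le\zeta/2$. We may assume that no $e_i$ vanishes. Put

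$$\rho_i:=\max_{g\in\mathcal D}\langle e_i,g\rangle\le1,\qquad\ell_i:=s\rho_{i-1},\qquad\sigma_i:=1+\sum_{j\le i}\ell_j .$$

Hypotheses (a), (c) and (d) of the lemma are immediate. Hypothesis (b) follows from

$$\|e_{i-1}\|^2-\|e_i\|^2=(2-s)\ell_i\rho_{i-1}\qquad\text{and}\qquad\rho_i\le(1+s)\rho_{i-1}.$$

So $D_i:=\|e_i\|^2$ satisfies $\sigma_i\lesssim D_i^{-1/(2a)}$. We conclude as in [3]. Since $D_i\le\sigma_i\rho_i$,

$$D_i-D_{i+1}\ge s\rho_i^2\ge csD_i^{2+1/a},$$

which gives $D_n=O(n^{-a/(a+1)})$. Thus $\beta(s)\ge a/(2a+2)$.

(2) *Upper bound on $\beta(s)$.* Let $a$ be admissible, with $E$ and $\rho$ as in (2.1), and let $s$ be smaller than a suitable absolute constant. Below, $o(1)$ refers to $\sigma_0\to\infty$, uniformly in $i$. The function $H(t):=t^{-2a}+s^2\rho(t)^2/2$ is convex and decreasing. Define $\sigma_i=\sigma_{i-1}+\ell_i$, $\ell_i>0$, by

$$H(\sigma_{i-1})-H(\sigma_i)=(2/s-1)\ell_i^2 .$$

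Then

$$\ell_i=\frac{s+o(1)}{1-s/2}\,\rho(\sigma_{i-1}),\qquad\|E(\sigma_{i-1})-E(\sigma_i)\|=o(\ell_i).$$

In a space orthogonal to the curve $E$, choose vectors $n_i$ with $\|n_i\|^2=s^2\rho(\sigma_i)^2/2$, with $\langle n_i,n_j\rangle=0$ for $|i-j|\ge2$, and with

$$\|n_{i-1}-n_i\|^2=\ell_i^2-\|E(\sigma_{i-1})-E(\sigma_i)\|^2 .$$

The last condition prescribes correlations $O(s)+o(1)$ between neighbors. The tridiagonal correlation matrix is thus diagonally dominant, so such vectors exist.

Put $e_i:=E(\sigma_i)+n_i$ and $g_i:=(e_{i-1}-e_i)/\ell_i$. Then $\|g_i\|=1$ and $\|e_i\|^2=H(\sigma_i)$. Hence

$$\langle g_{i+1},e_i\rangle=\ell_{i+1}/s\ge(1+s/2-o(1))\rho(\sigma_i).\tag{A.1}$$

For $j\ne i+1$, the contribution of $E$ to $\langle g_j,e_i\rangle$ has modulus at most $\rho(\sigma_i)$, by (2.1). The contribution of the $n$'s vanishes unless $j\in\{i-1,i,i+2\}$. For $j=i-1$ and $j=i+2$ it is $(O(s^2)+o(1))\rho(\sigma_i)$. For $j=i$ it is negative and of size $O(s)\rho(\sigma_i)$, while $E$ contributes $(1-o(1))\rho(\sigma_i)$. In all cases $|\langle g_j,e_i\rangle|$ is smaller than (A.1).

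Finally, take a unit vector $w$ orthogonal to everything so far, and define the unit vectors $g^\pm:=e_0/(2\sigma_0)\pm cw$ with a suitable $c$. By (2.1), $|\langle g^\pm,e_i\rangle|\le\rho(\sigma_i)$. So $(e_i)$ is a run of the algorithm for $\mathcal D=\{\pm g^+,\pm g^-,\pm g_1,\pm g_2,\dots\}$, and $e_0/(2\sigma_0)$ lies in the convex hull of $\mathcal D$.

Since $\ell_i\lesssim\sigma_{i-1}^{-2a-1}$, we have $\sigma_n^{2a+2}=O(n)$. Therefore $\|e_n\|\ge\sigma_n^{-a}\ge cn^{-a/(2a+2)}$. The algorithm is homogeneous, so $\beta(s)\le a/(2a+2)$. Letting $a\to a_*$ in both parts completes the proof. □
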